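# The Width Threshold for Polynomial-Time Neural Fisher Discriminant Analysis with Polynomial Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Fisher Discriminant Analysis (NFDA) seeks the two-layer network that maximizes the ratio of between-class to within-class scatter. For quadratic activations, Bartan and Pilanci solve it in polynomial time using up to $(K-1)(d+1)$ neurons, for $K$ classes in dimension $d$. We ask how many neurons an efficient method needs in the worst case.

Fix a polynomial activation of degree $p\ge2$, let $K\le d^{1-\epsilon}$, and put $m_\star=(K-1)d^{p-1}/p!$. Unless NP = RP, no polynomial-time algorithm restricted to $(1-\gamma)m_\star$ neurons, for any fixed $\gamma>0$, can guarantee even a $2^{1-d}$ fraction of the optimal ratio. This holds even when a network polynomially smaller than $m_\star$ is almost exactly optimal. Conversely, if $p\ge3$ or $K\to\infty$, a randomized polynomial-time algorithm reaches the optimum to any precision with $(1+o(1))m_\star$ neurons. In these regimes, tractability begins when the network has as many parameters as the lifted linear model.

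## 1. Introduction

Bartan & Pilanci (2022) train a neural embedding for Fisher's criterion by lifting the features, solving a linear discriminant problem, and decomposing the solution into neurons. Each of their optimality theorems requires the width to be at least the number of neurons that the decomposition produces. For quadratic activations this number can be $d+1$ with two classes, and $K-1$ times as much with $K$ classes. The procedure may therefore return a large network even when a much smaller one is equally good.

In this work, we show that most of this width is unavoidable for efficient algorithms. For an activation of degree $p$, the lifted linear model has about $(K-1)d^p/p!$ coefficients. When $K\ll d$, each neuron has about $d$ parameters. The two counts agree at width

$$m_\star=\frac{(K-1)\,d^{p-1}}{p!}.\tag{1}$$

Our main result, Theorem 3.3, applies to every $p\ge2$ and $2\le K\le d^{1-\epsilon}$, with any fixed $0<\delta<\epsilon$. On datasets where no embedding has Fisher ratio above 1, it is NP-hard under randomized reductions to distinguish two cases:

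- some network with $K^2d^{p-2+\delta}$ neurons has ratio at least $1-2^{-d}$;
- every network with $(1-o(1))m_\star$ neurons has ratio at most $2^{-d}$.

Theorem 4.1 gives a matching algorithm when $p\ge3$ or $K\to\infty$. Together they give the following worst-case widths, to leading order, assuming NP ≠ RP and $K\le d^{1-\epsilon}$.

| Setting | Necessary in polynomial time | Sufficient in polynomial time |
|---|---|---|
| $p\ge3$ | $(K-1)d^{p-1}/p!$ | $(K-1)d^{p-1}/p!$ |
| $p=2$, $K\to\infty$ | $(K-1)d/2$ | $(K-1)d/2$ |
| $p=2$, $K=2$ | $d$ | $d$ (Bartan & Pilanci) |
| $p=2$, fixed $K\ge3$ | $(K-1)d/2$ | $(K-1)d$ (Bartan & Pilanci) |

Thus the factor $K-1$ in multiclass NFDA cannot be removed. With many classes, half of the neurons in the original algorithm can be saved, and no more.

The main obstacle is that $m_\star$ is superlinear in $d$. For $p=2$ the width is governed by the rank of a three-way tensor, for which flattening arguments prove only $O(d)$ lower bounds (Efremenko et al., 2018). We construct datasets on which a solution of an NP-complete problem lets a network ignore most of a list of random numbers. If no solution exists, every useful network must account for as many random numbers as the lifted model has coefficients, to leading order.

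### 1.1. Related Work

The computational benefit of extra width for polynomial networks was studied by Livni et al. (2014) and Bartan & Pilanci (2021). Tensor rank is NP-hard (Håstad, 1990), even to approximate within a constant slightly above one (Swernofsky, 2018). For matrices, Chawin & Haviv (2025) prove rank gaps for positive semidefinite and bounded completions. Guruswami et al. (2026) prove gaps for matrix subspaces over finite fields, reaching $N^{c/\log\log N}$ for $N\times N$ matrices in characteristic two under a subexponential-time assumption. These results do not locate a width threshold, and matrix rank bounds the width only up to $d$.

Our reduction borrows several ideas. The encoding by roots of unity is due to Plaisted (1984). Hankel matrices of power sums are the classical tool of Prony's method. To our recollection they also drive the hardness proof for the closest vector problem announced by OpenAI (2026), which suggested their use here. Our triangular submatrix argument resembles Lemma 1.3 of Guruswami et al. (2026). Hirahara (2022) combines randomized reductions with incompressibility to prove hardness of learning. Counting sign patterns to handle real weights is standard (Goldberg & Jerrum, 1995).

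Concerning upper bounds, the maximum rank is at most twice the generic rank (Blekherman & Teitler, 2015). Buczyński & Michałek (2026) remove this factor asymptotically for three-way tensors of fixed proportions. Theorem 4.1 is an algorithmic statement of the same kind, included to show that our lower bound is sharp. It uses a spanning theorem of Blomenhofer & Casarotti (2023), and it applies the inverse function theorem at a network that outputs zero, as Madden & Thrampoulidis (2023) do.

### 1.2. Notation

We write $q=K-1$ and $[n]=\{1,\dots,n\}$, and $e_i$ denotes a standard basis vector. The norm $\|\cdot\|$ is Euclidean; for a polynomial it is applied to the coefficients. The $j$th largest singular value of $A$ is $\sigma_j(A)$, taken to be zero when $j$ exceeds a dimension of $A$. Implied constants depend only on the activation, $\epsilon$ and $\delta$. Running time counts bit operations.

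## 2. Preliminaries

### 2.1. Fisher's Criterion

For an embedding $f:\mathbb R^d\to\mathbb R^q$, let $S_W$ and $S_B$ be the within-class and between-class scatter matrices of the embedded samples. The NFDA objective is

$$J(f)=\frac{\det S_B}{\det S_W}.$$

We set $J=0$ if $\det S_B=0$, and $J=\infty$ if only the denominator vanishes. Invertible affine maps of the output preserve $J$. For two classes of equal size, $J$ is a constant multiple of the usual binary Fisher ratio.

### 2.2. Polynomial Networks

Fix a rational polynomial $g$ of degree $p\ge2$. A network of width $m$ is

$$f(x)=\sum_{j=1}^m g\big(x^Tw_j^{(1)}+b_j\big)\,w_j^{(2)},\qquad w_j^{(1)}\in\mathbb R^d,\quad b_j\in\mathbb R,\quad w_j^{(2)}\in\mathbb R^q.$$

The weights are unrestricted. Let $J^*$ be the supremum of $J$ over all widths.

The shifts $g(t),\dots,g(t+p)$ span the polynomials of degree at most $p$. By polarization, a product of $j$ linear forms is a combination of $2^j$ powers of linear forms. Hence:

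**Fact 2.1.** *A product of at most $p$ linear forms is computed by $O(1)$ neurons. For $1\le j\le p$, a polynomial of degree at most $j$ is a constant plus $O(d^{j-1})$ products of at most $j$ linear forms.*

The second statement follows by grouping monomials into terms of the form (monomial) × (linear form).

## 3. Neural Fisher Discriminant Analysis Below the Threshold

### 3.1. Two Tools

The first tool turns Subset Sum into a family of matrices that either contains a matrix of low rank or has full row rank in a quantitative sense.

**Proposition 3.1** (Low rank or full row rank)**.** *Given a Subset Sum instance of length $\nu\ge2$ and an integer $\rho\ge2$, one can compute in time $(\nu\rho)^{O(1)}$ a rational matrix family $H(\mu)=\sum_{i=1}^M\mu_iH_i$ with $\rho$ rows. For some $\Gamma=(\nu\log 2\rho)^{O(1)}$ and $\tau=2^{-(\nu\rho)^{O(1)}}$, it satisfies $M\le\Gamma\rho$ and the following.*

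1. *If the instance has a solution, some $\mu\in[-1,1]^M$ has $\mu_1=1$ and $\operatorname{rank}H(\mu)\le\Gamma$.*
2. *Otherwise, $\|H(\mu)^Tv\|\ge\tau|\mu_1|\,\|v\|$ for all real $\mu$ and $v$.*

The second tool says that $k$ real parameters cannot fit $k+1$ independent random equations, however large the parameters are.

**Lemma 3.2** (Random equations)**.** *Let the entries of $A(\theta)\in\mathbb R^{n_1\times n_2}$ and $b(\theta)\in\mathbb R^{n_1}$ be polynomials of degree at most $\Delta\ge1$ in $\theta\in\mathbb R^k$, with $k\ge1$. Let $\omega$ be uniform on $[L]^{n_2}$. Except with probability $2^{n_1+n_2}(70\Delta n_2^2)^{n_2}/L$,*

$$\|A(\theta)\omega-b(\theta)\|\ge2^{-n_1-n_2}\,\sigma_{k+1}(A(\theta))\qquad\text{for every }\theta.$$

### 3.2. The Hard Datasets

Fix rationals $0<\delta<\epsilon<1$. Algorithm 1 uses $L=2^{d^{C_1}}$ and $\Lambda=2^{d^{C_2}}$, where $C_1$ is a large constant and $C_2$ is large compared with $C_1$.

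**Algorithm 1** Hard datasets for NFDA

**Input:** a Subset Sum instance, $d$ and $K$.

1. Put $\rho=\lfloor d^{1-\delta/2}/q\rfloor$ and $s=\lceil3d/\rho\rceil$. Compute $H$ from Proposition 3.1. Put $\hat H(\mu)=I_s\otimes H(\mu)$ and $d_0=d-2qM-1$.
2. For each $c\in[q]$, draw a matrix $R_c\in[L]^{s\rho\times d_0}$ and put $A_c(\mu)=R_c^T\hat H(\mu)$. Draw a vector $G_c(x)$ of forms of degree $p-1$ in $x\in\mathbb R^{d_0}$, one for each column of $\hat H$. All entries and coefficients are independent and uniform on $[L]$.
3. Write points of $\mathbb R^d$ as $(u,y)$, where $u=(x,t,y')$, $t\in\mathbb R$ and $y,y'\in\mathbb R^{q\times M}$. Define
$$\Phi_{ci}(u)=x^TA_c(e_i)G_c(x)+t^{p-1}y'_{ci}.$$
4. Let $\mathcal Z$ consist of the points $(\Lambda\alpha,\Phi(\Lambda\alpha))$, for nonnegative integer vectors $\alpha$ of sum at most $p^2$, and all points $(0,2^{-d}e_{ci})$. Put $n_0=|\mathcal Z|$.
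5. Put $z_c=(0,e_{c1})$ for $c\in[q]$, and $z_0=-\sum_{c=1}^qz_c$.

**Output:** the dataset whose class $c\in\{0,\dots,q\}$ consists of $\mathcal Z$ and $n_0$ copies of $z_c$.

**Theorem 3.3** (Hardness below the threshold)**.** *There is a constant $C$ with the following property. For instances of length $\nu\ge2$, and for $d\ge\nu^C$ and $2\le K\le d^{1-\epsilon}$, Algorithm 1 runs in time $d^{O(1)}$. Every function has $J\le1$ on its output, and:*

1. *If the instance has a solution, some network of width at most $K^2d^{p-2+\delta}$ has $J\ge1-2^{-d}$.*
2. *Otherwise, with probability at least $0.9$, every network of width at most $(1-d^{-\delta/4})m_\star$ has $J\le2^{-d}$.*

*When $p=K=2$, part 2 also holds with $d$ in place of $m_\star$.*

We outline the two bounds on the width. Full proofs are in the appendix.

**Upper bound:** The outputs $f_c=\sum_i\mu_i(y_{ci}-\Phi_{ci}(u))$ vanish on the graph of $\Phi$ and separate the points $z_c$. If $H(\mu)$ has low rank, each output is a short sum of products, so few neurons compute it.

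**Lower bound:** The data force each output of a useful network to have top-degree part close to $-\sum_cx^TA_c(\mu^{ac})G_c(x)$, for some vectors $\mu^{ac}$. The network may mix the pieces intended for different classes. The random matrices $R_c$ ensure that, despite this mixing, the top-degree parts depend surjectively on the random forms $G_c$. Lemma 3.2 then forces the full parameter count.

Part 2 uses only the number of parameters. It therefore holds for any one fixed model whose outputs have degree at most $p$, provided their coefficients are polynomials of degree at most $d$ in at most $(1-d^{-\delta/4})\,d\,m_\star$ parameters. Examples are networks of that size with bilinear gates, or with several squaring layers, of total degree $p$.

## 4. Neural Fisher Discriminant Analysis Above the Threshold

Write

$$\Psi(W)=\sum_j a_j\,(x^Tw_j)^p,\qquad W=(w_j)_j,$$

with the vectors $a_j$ held fixed. Call $W_0$ a *regular zero* if $\Psi(W_0)=0$ and the derivative of $\Psi$ at $W_0$ maps onto all $q$-tuples of forms of degree $p$. Near a regular zero, $\Psi$ attains a small multiple of every target. The second layer can then undo the scaling.

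**Algorithm 2** NFDA at the threshold width

**Input:** a rational dataset and a precision $\beta\in\mathbb N$.

1. Regress $q$ of the class indicators on all monomials of degree at most $p$. Call the resulting polynomial map $f^*$.
2. Construct a regular zero $W_0$ from random linear images of the identities in Appendix A.4.
3. By fixed-point iteration near $W_0$, approximate a small multiple of the degree-$p$ part of $f^*$. Rescale the vectors $a_j$.
4. Replace each power by a neuron with the same leading term. Correct the lower-degree terms using Fact 2.1.

**Output:** the resulting network.

**Theorem 4.1** (Optimality above the threshold)**.** *Algorithm 2 runs in expected time polynomial in the input length and $\beta$. It returns a rational network with*

$$J\ge\min\{2^\beta,\ (1-2^{-\beta})J^*\}.$$

*Its width is at most $(1+O(d^{-1/(2p)}))m_\star$ for $p\ge3$, and at most $(1+O(q^{-1/3}+d^{-1}))m_\star$ for $p=2$. A real network within the same width bound attains $J^*$.*

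**Corollary 4.2** (The threshold)**.** *Fix $\gamma>0$ and a polynomial-time computable function $K(d)$ with $2\le K(d)\le d^{1-\epsilon}$. Suppose that $p\ge3$ or $K(d)\to\infty$. For large $d$, NFDA is solvable to any precision in randomized polynomial time with $(1+\gamma)m_\star$ neurons.*

*Unless NP = RP, no randomized polynomial-time algorithm finds a rational network with at most $(1-\gamma)m_\star$ neurons and $J\ge2^{1-d}J^*$. This remains true under the promise that $K^2d^{p-2+\delta}$ neurons achieve $(1-2^{-d})J^*$.*

The hardness statement needs neither $p\ge3$ nor $K\to\infty$. To prove it, run the supposed algorithm on the output of Algorithm 1, and test its width and whether $J>2^{-d}$. This puts Subset Sum in BPP, and NP ⊆ BPP implies NP = RP.

## 5. Conclusion

For $K\le d^{1-\epsilon}$, with $p\ge3$ or $K\to\infty$, the width needed for efficient NFDA is the parameter count of feature lifting, including its leading constant. The existence of a polynomially smaller, nearly optimal network does not lower this threshold.

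The lower bound is a worst-case statement. Its datasets have overlapping classes and coordinates of polynomial bit length, and it does not address ReLU activations. A gap of at most a factor two remains for quadratic activations with fixed $K\ge3$. We also leave open the range $K\ge d^{1-o(1)}$, and whether the promised width can be reduced to $O(K)$.

## References

Bartan, B. and Pilanci, M. Neural spectrahedra and semidefinite lifts. arXiv:2101.02429, 2021.

Bartan, B. and Pilanci, M. Neural Fisher discriminant analysis: Optimal neural network embeddings in polynomial time. *ICML*, 2022.

Blekherman, G. and Teitler, Z. On maximum, typical and generic ranks. *Mathematische Annalen*, 2015.

Blomenhofer, A. T. and Casarotti, A. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.

Buczyński, J. and Michałek, M. The asymptotics of maximal rank of three-way tensors. arXiv:2611.34052, 2026.

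Chawin, D. and Haviv, I. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.

Efremenko, K., Garg, A., Oliveira, R., and Wigderson, A. Barriers for rank methods in arithmetic complexity. *ITCS*, 2018.

Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

Guruswami, V., Ren, X., and Tang, S. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.

Håstad, J. Tensor rank is NP-complete. *Journal of Algorithms*, 1990.

Hastie, T., Tibshirani, R., and Buja, A. Flexible discriminant analysis by optimal scoring. *JASA*, 1994.

Hirahara, S. NP-hardness of learning programs and partial MCSP. *FOCS*, 2022.

Livni, R., Shalev-Shwartz, S., and Shamir, O. On the computational efficiency of training neural networks. *NeurIPS*, 2014.

Madden, L. and Thrampoulidis, C. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001, 2023.

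OpenAI. Ten advances in mathematics and theoretical computer science, 2026. Cited from memory, for credit only.

Plaisted, D. New NP-hard and NP-complete polynomial and integer divisibility problems. *Theoretical Computer Science*, 1984.

Swernofsky, J. Tensor rank is hard to approximate. *APPROX*, 2018.

Warren, H. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.

## A. Proofs

### A.1. Proof of Proposition 3.1

We first show how to extract the slowly growing part of an exponential sum.

**Lemma A.1.** *Let $0<\gamma\le\vartheta\le1$. Suppose $w(j)=\sum_\lambda c_\lambda\lambda^j$ has at most $n$ bases $\lambda\in\mathbb C\setminus\{0\}$, and that each $|\log|\lambda||$ differs from $\vartheta$ by at least $\gamma$. Let $w^\circ$ be the sum of the terms with $|\log|\lambda||<\vartheta$. Then, for every $j\in\mathbb Z$,*

$$|w^\circ(j)|\le(70/\gamma)^n\,e^{\vartheta|j|}\max_{0\le i<n}|w(i)|.$$

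*Proof.* We may assume that there are exactly $n$ bases. Put

$$\chi(z)=\prod_\lambda\frac{z-\lambda}{\max(1,|\lambda|)},\qquad \psi(z)=\chi(z)\sum_\lambda\frac{c_\lambda}{z-\lambda}.$$

Expansion at infinity shows that $\psi$ is the polynomial part of $\chi(z)\sum_{i\ge0}w(i)z^{-i-1}$. Its degree is below $n$, and the absolute values of its coefficients sum to at most $n2^n\max_{i<n}|w(i)|$.

On the two circles $|z|=e^{\pm\vartheta}$, each factor of $\chi$ has modulus at least $e^{-1}(1-e^{-\gamma})\ge\gamma/6$. By the residue theorem, $2\pi i\,w^\circ(j)$ is the integral of $z^j\psi/\chi$ over the boundary of the annulus between them. This bounds $|w^\circ(j)|$ by $2n(12e/\gamma)^ne^{\vartheta|j|}\max_{i<n}|w(i)|$, which suffices. □

**Construction.** Let the instance ask for a subset of the integers $\alpha_1,\dots,\alpha_l$ with sum $\alpha_0$. Let $\pi_i$ be the $i$th prime and $N=\pi_1\cdots\pi_l$. Define

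$$P_0(z)=z^N-1,\qquad P_1(z)=\sum_{i=1}^l\frac{\alpha_i}{\pi_i}\sum_{j=0}^{\pi_i-1}z^{jN/\pi_i}-\alpha_0.$$

At an $N$th root of unity $\zeta$, the $i$th summand is $\alpha_i$ if $\zeta^{N/\pi_i}=1$, and zero otherwise. Every pattern occurs, by the Chinese remainder theorem. Thus a solution gives a common root of $P_0$ and $P_1$. Without a solution, $|P_1(\zeta)|\ge1$ at all $N$th roots of unity.

Write $P_k=\sum_{e\in\mathcal E}P_{k,e}z^e$, where $\mathcal E\subseteq\{0,\dots,N\}$ has size $\nu^{O(1)}$. Put

$$r=\rho-1,\qquad\kappa=\lceil\log_2\rho\rceil,\qquad\ell=\lfloor\log_2N\rfloor+1,\qquad b_t=\pi_t^\ell\quad(t\in[\kappa]).$$

Then $r<2^\kappa\le2r$, and the $b_t$ are pairwise coprime and exceed $N$.

A *window* $(e,h)$ stands for the progression $e+h\mathbb Z$, and $h$ is its *step*. We use the windows

- $(e\bmod\pi_t^i,\ \pi_t^i)$, for $e\in\mathcal E$, $t\in[\kappa]$ and $0\le i\le\ell$;
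- $(0,\pi_1\cdots\pi_i)$, for $i\in[l]$.

There are $(\nu\log2\rho)^{O(1)}$ windows. They form a tree rooted at $(0,1)$. A child of $(e,h)$ has the form $(e+ha,h\pi)$, where $\pi$ is prime and $0\le a<\pi$.

Put $T=2\rho\,\pi_{\max(l,\kappa)}$. Each window $W$ has real unknowns $u_W(0),\dots,u_W(T-1)$. Impose the linear equations

$$u_{(e+ha,h\pi)}(j)=u_{(e,h)}(a+\pi j)\qquad(\text{each tree edge},\ 0\le j<2r),\tag{2}$$

$$\sum_{e\in\mathcal E}P_{k,e}\,u_{(e,b_t)}(j)=0\qquad(k\in\{0,1\},\ t\in[\kappa],\ 0\le j<r),\tag{3}$$

$$u_{(0,N)}(j)=u_{(0,1)}(0)\qquad(0\le j\le r).\tag{4}$$

Let $H$ place the Hankel matrices $(u_W(i+j))_{0\le i\le r,\ 0\le j<T-r}$ side by side. By Gaussian elimination, choose unknowns $\mu_1,\dots,\mu_M$ that parametrize the solution space, with $\mu_1=u_{(0,1)}(0)$. The bounds on $M$ and on the running time follow.

If the instance has a solution, take a common root $\zeta$ and put $u_{(e,h)}(j)=\operatorname{Re}\zeta^{e+hj}$. This satisfies (2)–(4), has $\mu_1=1$, and gives each Hankel block rank at most two. Part 1 follows.

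In particular, if $u_{(0,1)}(0)$ vanishes on the whole solution space, the instance has no solution. In that case we output $M=1$ and $H_1=I_\rho$ instead.

**Proof of part 2.** In this proof, $X\lesssim Y$ means $X\le2^{(\nu\rho)^{O(1)}}Y$. Suppose that the instance has no solution, $\mu_1=1$, $\|v\|=1$ and $\|H(\mu)^Tv\|<\eta$. It suffices to prove $1\lesssim\eta$.

*Step 1: exponential sums.* After a small perturbation, $v(z)=\sum_{i=0}^rv_iz^i$ has $r$ distinct nonzero roots. Write

$$v(z)=c\prod_\lambda\frac{z-\lambda}{\max(1,|\lambda|)},$$

so that $|c|\ge2^{-r}$. With $z$ acting as the shift on finite sequences, each factor has a right inverse of $\ell_\infty$ norm at most $T$. To obtain it, solve the recurrence forward if $|\lambda|\le1$, and backward otherwise.

Hence each $u_W$ is within $(2T)^r\eta$ of a sequence annihilated by $v$. That sequence has the form $\tilde u_W(j)=\sum_\lambda c_{W,\lambda}\lambda^j$, and we extend it to $\mathbb Z$. The sequences $\tilde u_W$ satisfy (2)–(4) with errors $\lesssim\eta$.

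*Step 2: a single sequence.* Put $b=\prod_tb_t$ and $E=5\rho\kappa b$. Consider the number $0$ and the numbers $|\log|\lambda||/h$, over all roots $\lambda$ and steps $h$. There are polynomially many of them. By the pigeonhole principle, some $\vartheta\in(0,1/E]$ is at distance at least $\gamma$ from all of them, where $1/\gamma\lesssim1$.

For a window $W$ of step $h$, let $u_W^\circ$ retain the terms of $\tilde u_W$ with $|\log|\lambda||<h\vartheta$. Put $w=u^\circ_{(0,1)}$.

The difference between the two sides of (2), evaluated on $\tilde u$, has at most $2r$ bases, namely the $\lambda$ and the $\lambda^\pi$. A base $\lambda^\pi$ is retained at step $h\pi$ exactly when $\lambda$ is retained at step $h$. Apply Lemma A.1 with threshold $h\pi\vartheta$. It shows that the sequences $u^\circ$ satisfy (2) with error $\lesssim\eta$ at every $j$ with $|e+ha+h\pi j|\le E$. Summing along paths in the tree gives

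$$|u^\circ_{(e,h)}(j)-w(e+hj)|\lesssim\eta\qquad\text{whenever }|e+hj|\le E.$$

Apply Lemma A.1 in the same way to (3), which has at most $r$ bases, and to (4), which has at most $r+1$. Writing $w_k(n)=\sum_eP_{k,e}w(n+e)$, we obtain

$$|w(0)-1|\lesssim\eta,\qquad |w_k(n)|\lesssim\eta\quad\text{if }|n|\le E-N\text{ and some }b_t\text{ divides }n.\tag{5}$$

*Step 3: removing divisibility.* Fix $k$, and let $D=\max_{0\le n<r}|w_k(n)|$, attained at $n^*$. All bases of $w_k$ are retained at step 1. Lemma A.1 therefore gives $|w_k(n)|\le C'D$ for $|n|\le E$, where $1\le C'\lesssim1$.

By the Chinese remainder theorem, choose integers $\iota_1,\dots,\iota_\kappa$ such that $\sum_t\iota_t=1$, $\sum_t|\iota_t|\le2\kappa b$, and $b_{t'}$ divides $\iota_t$ for $t'\ne t$. For $I\subseteq[\kappa]$, put $n_I=n^*\sum_{t\in I}\iota_t$. Consider the matrix

$$\big(w_k(n_I+n_{[\kappa]\setminus I'})\big)_{I,I'\subseteq[\kappa]}.$$

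Its order is $R=2^\kappa>r$. Its rank is at most $r$, because $w_k$ has at most $r$ bases. All its arguments have modulus at most $E-N$, and its diagonal entries equal $w_k(n^*)$.

If $t\in I'\setminus I$, then $b_t$ divides the argument, so that entry is $\lesssim\eta$ by (5). Every nonidentity permutation uses such an entry. Expanding the zero determinant gives

$$D^R\lesssim R!\,(C'D)^{R-1}\eta.$$

Thus $D\lesssim\eta$, and $|w_k(n)|\lesssim\eta$ for all $|n|\le E$.

*Step 4: the contradiction.* Let $\bar w$ be the $N$-periodic sequence that agrees with $w$ on $[0,N)$. The bound on $w_0$ gives $|\bar w-w|\lesssim\eta$ on $[0,2N)$. The bound on $w_1$ then shows that $P_1$, acting by shifts on $\bar w$, gives a sequence whose entries are $\lesssim\eta$.

This operator is circulant, and its eigenvalues $P_1(\zeta)$ have modulus at least one. Hence $|w(0)|\lesssim\sqrt N\,\eta\lesssim\eta$. With (5), this proves $1\lesssim\eta$. □

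### A.2. Proof of Lemma 3.2

We use Warren's bound, in the form given by Goldberg & Jerrum (1995). Any $l\ge k$ real polynomials of degree at most $\Delta'$ in $k$ variables realize at most $(8e\Delta'l/k)^k$ patterns in $\{-,0,+\}^l$.

Put $a=k+1$. We may assume $a\le\min(n_1,n_2)$. Fix a set $I$ of $a$ rows, a set $I'$ of $a$ columns, and the entries of $\omega$ outside $I'$. Where $B(\theta)=A_{I,I'}(\theta)$ is invertible, define

$$\psi(\theta)=B^{-1}\big(b_I-A_{I,I'^c}\,\omega_{I'^c}\big).$$

By Cramer's rule, $\psi_j=N_j/\det B$, with numerator and denominator of degree at most $a\Delta$.

If $\|\psi(\theta)-\omega_{I'}\|_\infty<1/2$, then $\omega_{I'}$ is determined by the signs of $\det B$ and of the polynomials $N_j-(i+\frac12)\det B$ for $0\le i\le L$. These are at most $3aL$ polynomials. So at most $(70\Delta n_2^2L)^k$ of the $L^{k+1}$ values of $\omega_{I'}$ have this property for some $\theta$. A union bound over $I$ and $I'$ gives the stated exceptional probability.

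Outside that event, fix $\theta$ with $\sigma_a(A)>0$, and choose $B$ to maximize $|\det B|$. The sum of the squares of all $a\times a$ minors is at least $(\sigma_1(A)\cdots\sigma_a(A))^2$. Since $\sigma_i(B)\le\sigma_i(A)$, it follows that $\sigma_a(B)\ge2^{-(n_1+n_2)/2}\sigma_a(A)$. Therefore

$$\|A\omega-b\|\ge\|B(\omega_{I'}-\psi)\|\ge\tfrac12\sigma_a(B)\ge2^{-n_1-n_2}\sigma_a(A).\qquad\square$$

### A.3. Proof of Theorem 3.3

Take $C$ large enough that $d$ is large, $\rho\ge2$ and $\Gamma\le d^{\delta/8}$. Then

$$qM\le d^{1-3\delta/8},\qquad s=O(qd^{\delta/2}),\qquad n_0=d^{O(1)}.$$

The running time is polynomial. In this proof, $X\lesssim Y$ means $X\le2^{d^{O(1)}}Y$, where the implied constant may depend on $C_1$ but not on $C_2$.

**The objective.** Suppose $J(f)>0$. The class means are then affinely independent, and hence so are $f(z_0),\dots,f(z_q)$. After an affine change of the output, we may assume

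$$f(z_c)=e_c\quad(c\in[q]),\qquad f(z_0)=-\mathbf 1.\tag{6}$$

This changes a network only in its second layer and by an additive constant.

Let $\bar f$ and $\Sigma$ be the averages of $f$ and $ff^T$ over $\mathcal Z$. Direct calculation gives

$$S_B=\tfrac{n_0}2\big(I+\mathbf 1\mathbf 1^T\big),\qquad S_W-S_B=Kn_0\big(\Sigma-\tfrac12\bar f\bar f^T\big).$$

Put $X=S_B^{-1/2}(S_W-S_B)S_B^{-1/2}$. The eigenvalues of $I+\mathbf 1\mathbf 1^T$ lie in $[1,K]$, and $\bar f\bar f^T\preceq\Sigma$. Hence $X\succeq0$ and $\operatorname{tr}\Sigma\le\operatorname{tr}X\le2K\operatorname{tr}\Sigma$. Since $J^{-1}=\det(I+X)$,

$$e^{-2K\operatorname{tr}\Sigma}\le J(f)\le\frac1{1+\operatorname{tr}\Sigma}.\tag{7}$$

In particular, every function has $J\le1$.

**Part 1.** Take $\mu$ from Proposition 3.1 and put

$$f_c(u,y)=\sum_{i=1}^M\mu_i\big(y_{ci}-\Phi_{ci}(u)\big).$$

This map satisfies (6) and vanishes on the graph of $\Phi$. Its norm is at most $2^{-d}$ on the rest of $\mathcal Z$. By (7), $J\ge1-2K4^{-d}\ge1-2^{-d}$.

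Since $\operatorname{rank}A_c(\mu)\le s\Gamma$, the form $x^TA_c(\mu)G_c(x)$ is a sum of at most $s\Gamma$ products of a linear form and a form of degree $p-1$. The remaining terms of $f_c$ are a linear form and $t^{p-1}$ times a linear form. By Fact 2.1, the total width is

$$O(qs\Gamma d^{p-2})=O(q^2d^{p-2+5\delta/8}),$$

which is at most $K^2d^{p-2+\delta}$ for large $d$.

**Part 2.** Put $B=\sqrt{n_02^d}$ and $m=\lfloor(1-d^{-\delta/4})m_\star\rfloor$. Call an array $\boldsymbol\mu=(\mu^{ac})_{a,c\in[q]}$ of vectors in $\mathbb R^M$ *admissible* if

$$\mu^{ac}_1=\mathbb 1[a=c]\qquad\text{and}\qquad\|\mu^{ac}\|_\infty\le2^{d+1}B.$$

Let $\mathbf A(\boldsymbol\mu)$ be the block matrix whose $(a,c)$ block is $A_c(\mu^{ac})$.

We apply Lemma 3.2 at most $2^d+1$ times below, always with polynomially bounded dimensions and degree. For large $C_1$, the total failure probability is below $0.1$.

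*Step 1: mixing the classes preserves full row rank.* We claim that

$$\|\xi\|\lesssim\|\mathbf A(\boldsymbol\mu)^T\xi\|\tag{8}$$

for all admissible $\boldsymbol\mu$ and all $\xi=(\xi_a)_{a\in[q]}$ with $\xi_a\in\mathbb R^{d_0}$.

For a nonempty set $S\subseteq[q]$, consider the linear map

$$\mathcal T_S:\ (R_c)_{c\in S}\longmapsto\Big(\sum_{a\in S}\hat H(\mu^{ac})^TR_c\,\xi_a\Big)_{c\in S}.$$

Its entries are quadratic polynomials in $|S|d_0+|S|^2M\le2|S|d$ parameters.

Suppose $\xi_c\ne0$ for all $c\in S$, and restrict to matrices $R_c=v_c\xi_c^T/\|\xi_c\|$. The $c$th output becomes $\hat H(\mu')^Tv_c$, where

$$\mu'=\sum_{a\in S}\frac{\xi_a^T\xi_c}{\|\xi_c\|}\,\mu^{ac},\qquad\mu'_1=\|\xi_c\|.$$

By Proposition 3.1, $\mathcal T_S$ has at least $|S|s\rho\ge3|S|d$ singular values that are at least $\tau\min_{c\in S}\|\xi_c\|$. Apply Lemma 3.2 once for each $S$. It gives

$$\min_{c\in S}\|\xi_c\|\lesssim\|\mathcal T_S(R)\|$$

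simultaneously for all $S$, all $\xi$ and all admissible arrays.

Sort the norms $\|\xi_a\|$ as $t_1\ge\dots\ge t_q$, and put $t_{q+1}=0$. Take $S$ to index the $j$ largest. The blocks of $\mathbf A^T\xi$ indexed by $S$ differ from $\mathcal T_S(R)$ only by terms with $a\notin S$. By admissibility, these terms have total norm $\lesssim t_{j+1}$. Hence

$$t_j\le C'\big(\|\mathbf A^T\xi\|+t_{j+1}\big),\qquad 1\le C'\lesssim1.$$

Downward induction gives $t_1\le q(C')^q\|\mathbf A^T\xi\|$, which proves (8).

*Step 2: a small network misses the random forms.* Fix $R$ satisfying (8). Consider the linear map

$$(G_c)_c\longmapsto\Big(\sum_cx^TA_c(\mu^{ac})G_c(x)\Big)_{a\in[q]}.\tag{9}$$

It first applies $\mathbf A(\boldsymbol\mu)$ coefficientwise. In each output, it then sends $(G'_i)_i$ to $\sum_ix_iG'_i$. In monomial bases, this second map has orthogonal rows of norm at least one. By (8), the map (9) is therefore onto a space of dimension $q\binom{d_0+p-1}{p}$, with all its nonzero singular values $\gtrsim1$.

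The degree-$p$ part of a width-$m$ network, restricted to the variables $x$, has the form $F_\theta=\sum_{j=1}^ma_j(x^Tw_j)^p$. Together with $\boldsymbol\mu$, it involves $m(d_0+q)+q^2M$ parameters. We have $d_0+q\le d$ and $d_0\ge d-3d^{1-3\delta/8}$, so for large $d$,

$$m(d_0+q)+q^2M<q\binom{d_0+p-1}{p}.\tag{10}$$

Apply Lemma 3.2 to the coefficients of the $G_c$. For every $\theta$ and every admissible array,

$$\Big\|F_\theta+\Big(\sum_cx^TA_c(\mu^{ac})G_c(x)\Big)_a\Big\|\gtrsim1.\tag{11}$$

*Step 3: the data contradict (11).* Suppose a network $f$ of width at most $m$ has $J(f)>2^{-d}$. Normalize it as in (6). By (7), $\|f\|\le B$ on $\mathcal Z$.

The polynomial $\hat f_a(u)=f_a(u,\Phi(u))$ has degree at most $p^2$. Newton interpolation on the vectors $\alpha$ bounds all coefficients of $\hat f_a(\Lambda u)$ by $d^{O(1)}B$. Thus every nonconstant coefficient of $\hat f_a$ is $\lesssim1/\Lambda$.

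Let $\mu^{ac}_i$ be the coefficient of the monomial $y_{ci}$ in $f_a$. A monomial of degree $j_1$ in $u$ and $j_2$ in $y$ contributes a form of degree $j_1+pj_2$ to $\hat f_a$. Since $j_1+j_2\le p$, this degree is a multiple of $p$ only if $j_1=0$ or $(j_1,j_2)=(p,0)$. There are two consequences.

First, let $F_\theta$ be the degree-$p$ part of $f$ in the variables $x$. Taking the degree-$p$ part of $\hat f_a$ and setting $t=0$, $y'=0$ gives

$$\Big\|F_\theta+\Big(\sum_cx^TA_c(\mu^{ac})G_c(x)\Big)_a\Big\|\lesssim1/\Lambda.\tag{12}$$

Second, for $j\ge2$ let $Q_j$ be the degree-$j$ part of $f_a(0,y)$. The degree-$jp$ part of $\hat f_a$ is $Q_j(\Phi(u))$, which equals $t^{j(p-1)}Q_j(y')$ at $x=0$. Hence $\|Q_j\|\lesssim1/\Lambda$. For $\|y\|_\infty\le1$, it follows that

$$\Big|f_a(0,y)-f_a(0,0)-\sum_{c,i}\mu^{ac}_iy_{ci}\Big|\lesssim1/\Lambda.$$

We evaluate this estimate at the data points.

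- Averaging over $z_0,\dots,z_q$, whose inputs and outputs both sum to zero, gives $|f_a(0,0)|\lesssim1/\Lambda$.
- Evaluating at $z_c$ gives $|\mu_1^{ac}-\mathbb 1[a=c]|\lesssim1/\Lambda$.
- Evaluating at $(0,2^{-d}e_{ci})$ gives $|\mu_i^{ac}|\le2^{d+1}B$, once $C_2$ is large.

Replace each $\mu_1^{ac}$ by $\mathbb 1[a=c]$. The array becomes admissible, and (12) still holds. For large $C_2$, this contradicts (11).

**The case $p=K=2$.** Here $F_\theta$ is a quadratic form of rank at most $m$. After a permutation of coordinates, its matrix is $\binom{I}{Y}Z\binom{I}{Y}^T$, with $Z$ symmetric of order $m$. This uses $\binom{d_0+1}2-\binom{d_0-m+1}2$ parameters, for each of at most $2^{d}$ choices of coordinates. Condition (10) is replaced by $M<\binom{d_0-m+1}2$, which holds for $m=\lfloor(1-d^{-\delta/4})d\rfloor$. The rest is unchanged. □

For the remark on other models, take $F_\theta$ from that model, and include $q^2$ further parameters for the normalization (6). The analogue of (10) still holds.

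### A.4. Proof of Theorem 4.1

**The lifted optimum.** We recall the argument for optimal scoring (Hastie et al., 1994). Identify functions with their centered values on the data. Let $\mathcal F$ be the space of polynomials of degree at most $p$, let $\mathcal Y$ be the span of the class indicators, and let $\Pi$ denote orthogonal projection.

If the outputs of $f$ span $\mathcal U\subseteq\mathcal F$, then $J(f)=\prod_i\lambda_i/(1-\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\Pi_{\mathcal Y}\Pi_{\mathcal U}$ on $\mathcal Y$. They are at most the corresponding eigenvalues for $\mathcal F$, with equality when $\mathcal U=\Pi_{\mathcal F}\mathcal Y$. Hence $J(f^*)=J^*$.

The map $f^*$ is rational of polynomial bit length. Each of its two scatter determinants is therefore zero or at least $2^{-\mathrm{poly}}$. So it suffices to approximate the coefficients of $f^*$ to polynomially many bits.

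**Constructing a regular zero.** We use Theorem 3.4 of Blomenhofer & Casarotti (2023), with the dimension count in their Corollary 3.5:

> Let a group act irreducibly on a complex vector space of dimension $D$. Consider an equivariant algebraic family of $N$-dimensional subspaces, parametrized by an irreducible projective variety. Then any $l\ge D/N+N+1$ general members span the space.

*Degree two.* Put $k=\lceil q^{1/3}\rceil$. Take independent vectors $a_1,\dots,a_k\in\mathbb Q^q$, put $a_0=-\sum_{i=1}^ka_i$, and take $w\ne0$. Then

$$\sum_{i=0}^ka_i(x^Tw)^2=0.$$

Varying the $k+1$ copies of $w$ separately gives the space spanned by $a_i(x^Tw)x_j$, which has dimension $N=kd$. Its translates under $GL_d\times GL_q$ are parametrized by a product of Grassmannians. This group acts irreducibly on $q$-tuples of quadratic forms, a space of dimension $D=qd(d+1)/2$. A regular zero therefore exists with at most

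$$(k+1)\Big(\frac{q(d+1)}{2k}+kd+2\Big)=\big(1+O(q^{-1/3}+d^{-1})\big)\frac{qd}2$$

terms.

*Degree $p\ge3$.* Treat the outputs separately. Put $k=\lceil d^{1/(2p)}\rceil$ and $N_1=\binom{k+p-2}{p-1}$. Consider

$$\sum_\alpha(\alpha_1x_1+\dots+\alpha_kx_k)^p,$$

where $\alpha$ ranges over the $N_1$ nonnegative integer vectors of sum $p-1$.

This polynomial is symmetric, so it is a rational combination of $O(1)$ products of power sums. The first power sum is a linear form, and each product has at most $\lfloor p/2\rfloor\le p-2$ other factors. Each product is thus a sum of at most $k^{p-2}$ products of linear forms. By polarization, the polynomial is a combination of $O(k^{p-2})$ powers. Subtracting these gives a zero sum with $N_1+O(k^{p-2})$ terms.

By interpolation on the simplex lattice, the powers $(\alpha_1x_1+\dots+\alpha_kx_k)^{p-1}$ span all forms of degree $p-1$ in $x_1,\dots,x_k$. The image of the derivative at this zero sum therefore contains the span of their products with $x_1,\dots,x_d$. The dimension $N$ of that span satisfies

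$$N_1(d-k)\le N\le k^{p-1}d.$$

Its translates under $GL_d$ are parametrized by a Grassmannian. With $D=\binom{d+p-1}p$, the spanning theorem gives a regular zero with

$$\big(1+O(1/k+k/d)\big)\frac Dd+O(k^{2p-2}d)=\big(1+O(d^{-1/(2p)})\big)\frac{d^{p-1}}{p!}$$

terms for each output.

In both cases, linear images preserve the zero sum. Some maximal minor of the derivative is a nonzero polynomial of degree at most $pD$ in the entries of these linear maps. By the Schwartz–Zippel lemma, independent entries from $[2pD]$ succeed with probability at least $1/2$. A rank computation verifies success.

**Recovering the weights.** Compute a rational right inverse $E$ of the derivative at $W_0$. Then

$$\Psi(W_0+E\zeta)=\zeta+Q(\zeta),$$

where $Q$ has degree at most $p$, has no constant or linear terms, and has coefficients of polynomial bit length. Hence $Q$ is $1/2$-Lipschitz on a ball about zero of computable radius $\varrho=2^{-\mathrm{poly}}$.

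Let $f_p^*$ be the degree-$p$ part of $f^*$. Choose a rational $\kappa>0$ of polynomial bit length with $\|\kappa f_p^*\|\le\varrho/4$. The map

$$\zeta\longmapsto\kappa f_p^*-Q(\zeta)$$

is a contraction of this ball into the ball of radius $3\varrho/4$. At its fixed point, $\Psi=\kappa f_p^*$. Iteration with rounding finds the fixed point to any polynomial number of bits in polynomial time.

Divide the $a_j$ by $\kappa$ and by the leading coefficient of $g$, and replace each power $(x^Tw_j)^p$ by $g(x^Tw_j)$. The degree-$p$ part of the resulting network approximates $f_p^*$, and equals it at the exact fixed point. By Fact 2.1, another $O(qd^{p-2})=O(m_\star/d)$ neurons correct all lower-degree terms exactly. This proves the accuracy, width and running-time claims. □
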